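# Frank-Wolfe for Structured Nonconvex Optimization: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Maskan, Hou, Sra and Yurtsever introduced DC-FW, a projection-free method for minimizing a difference of convex functions. Their main result is that it reaches an $\epsilon$-stationary point with $\mathcal O(1/\epsilon)$ subgradients and $\mathcal O(1/\epsilon^2)$ linear minimizations. We give a short, self-contained proof that covers a nonsmooth concave part and all three step-size rules of the method. The idea is to add a fraction of the stopping tolerance to the error of the inner loop. While the loop runs, this sum decays like $1/k$. It is also bounded away from zero, so the loop must stop. Applied to square roots, the same idea gives the $\mathcal O(1/\epsilon^{3/2})$ bound for strongly convex sets. The proofs use neither a minimax theorem nor any earlier convergence rate for Frank-Wolfe.

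## 1 Introduction

This paper concerns the complexity of Frank-Wolfe (FW) methods for the difference-of-convex (DC) problem
$$
\min_{x\in\mathcal D}\ \phi(x):=f(x)-g(x). \tag{1}
$$
Here $\mathcal D\subseteq\mathbb R^n$ is convex and compact, with diameter $D>0$ in a norm $\|\cdot\|$. Both $f$ and $g$ are convex, and $f$ is $L$-smooth on $\mathcal D$ with $L>0$. The function $g$ has a subgradient at each point of $\mathcal D$ but need not be differentiable. We write $x_\star$ for a solution, $x_0$ for the initial point, and $\Delta:=\phi(x_0)-\phi(x_\star)$.

The DC-FW method of Maskan et al. (2025) has two loops. The outer loop linearizes $g$. The inner loop runs FW on the resulting convex problem until the *FW gap* is at most $\epsilon/2$. The outer analysis is a telescoping sum, so nearly all the work lies in counting inner steps.

For this count, Maskan et al. cite rates for the error in *function value*. These rates do not by themselves bound the stopping time, because a small error is compatible with a much larger FW gap. For $x^2/2$ on $[-1,1]$ and $\epsilon<1$, the point $\sqrt\epsilon$ has error $\epsilon/2$ and FW gap above $\sqrt\epsilon$. Known results repair this with a second argument on top of the function-value rate. We replace both arguments by one induction, about as long as the usual proof of the function-value rate alone.

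### 1.1 Summary of Contributions

Result numbers for Maskan et al. (2025) refer to the revised version, whose gap is defined for nonsmooth $g$.

1. We prove their main result (Theorem 2 with Corollary 4) for the unchanged algorithm, including its stopping test. One induction treats all three step-size rules.
2. For line-search and Demyanov-Rubinov steps, we show that even this induction can be dropped. A single decreasing quantity counts the updates of all inner loops together.
3. We prove their bound for strongly convex sets (Corollary 6) by one telescoping sum.

The algorithm and the complexity orders are due to Maskan et al. Our contribution is the proof.

## 2 Related Work

### 2.1 DC Algorithm

The DC Algorithm (DCA) goes back to Tao and Souad (1986). Its $\mathcal O(1/t)$ rate appears in Yurtsever and Sra (2022), among other works. Gratton and Toint (2026) give a simple analysis for smooth unconstrained problems with exact subproblem solutions.

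Maskan et al. (2025) allow inexact solutions. Pokutta (2025) presents their argument concisely in terms of the convex surrogate, and quotes the required FW rates from the literature. Our outer analysis is this same telescoping argument, without the minimax step used by Maskan et al.

### 2.2 Projection-free Methods

For the method of Frank and Wolfe (1956), standard bounds on the FW gap are proved in two stages. One first proves a function-value rate, and then sums the descent inequality over a suitable final block of iterations. See Jaggi (2013, Theorems 1 and 2) and Freund and Grigas (2016, Theorems 2.1 and 2.2, Bound 3.1).

Our induction uses the familiar arithmetic of the first stage. Like the analysis of multiplicatively inexact oracles by Lacoste-Julien et al. (2013), it spends only a fraction of the gap on reducing the error. We use the remaining fraction to absorb the tolerance, which removes the second stage. We have not seen this shift used for the purpose before.

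For strongly convex objectives and sets, Garber and Hazan (2015) prove an $\mathcal O(1/k^2)$ function-value rate. Zhao (2026) proves the corresponding rate for the FW gap under more general growth conditions, again in two stages. We borrow, and reprove, the geometric estimate of Garber and Hazan and the square-root decrement in Zhao's Lemma 3.1.

Proposition 2 below applies the sufficient-decrease argument for nonconvex FW (Lacoste-Julien, 2016) across successive surrogates.

## 3 Frank-Wolfe for DC Functions

Given $x_t\in\mathcal D$ and any $u_t\in\partial g(x_t)$, define the convex, $L$-smooth surrogate
$$
\hat\phi_t(x):=f(x)-g(x_t)-\langle u_t,x-x_t\rangle .
$$
The subgradient inequality gives
$$
\hat\phi_t\ge\phi\ \text{ on }\mathcal D,\qquad \hat\phi_t(x_t)=\phi(x_t). \tag{2}
$$

**Definition 1** (Maskan et al., 2025). The stationarity measure is
$$
\operatorname{gap}_{\rm DC}(y):=\max_{x\in\mathcal D}\ \min_{u\in\partial g(y)}\big\{f(y)-f(x)-\langle u,y-x\rangle\big\},
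$$
where unattained extrema are read as suprema and infima.

The method accesses $\mathcal D$ through a linear minimization oracle (LMO).

> **Algorithm 1: DC-FW** (Maskan et al., 2025)
>
> **Input:** $x_0\in\mathcal D$ and $\epsilon>0$.
>
> For $t=0,1,\dots$, choose $u_t\in\partial g(x_t)$, set $X_{t,1}=x_t$, and repeat for $k=1,2,\dots$:
>
> 1. Compute $S_{t,k}\in\arg\min_{x\in\mathcal D}\langle\nabla f(X_{t,k})-u_t,x\rangle$.
> 2. Compute the FW gap $G_{t,k}=\langle\nabla f(X_{t,k})-u_t,\,X_{t,k}-S_{t,k}\rangle$.
> 3. If $G_{t,k}\le\epsilon/2$, set $x_{t+1}=X_{t,k}$ and leave the inner loop.
> 4. Otherwise, update $X_{t,k+1}=X_{t,k}+\eta_{t,k}(S_{t,k}-X_{t,k})$.

Three step-size rules are allowed:

- the open-loop rule $\eta_{t,k}=2/(k+1)$;
- exact line-search on $\hat\phi_t$ over $\eta\in[0,1]$;
- the Demyanov-Rubinov rule $\eta_{t,k}=\min\{1,\ G_{t,k}/(L\|S_{t,k}-X_{t,k}\|^2)\}$.

We call the last two rules *adaptive*. The main result follows. All proofs are in Appendix A.

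**Theorem 1.** *Let $\epsilon>0$.*

*(a) If a sequence in $\mathcal D$ satisfies $\hat\phi_t(x_{t+1})\le\min_{\mathcal D}\hat\phi_t+\epsilon/2$ for every $t$, then*
$$
\min_{0\le\tau\le t}\operatorname{gap}_{\rm DC}(x_\tau)\le\frac{\Delta}{t+1}+\frac\epsilon2 . \tag{3}
$$

*(b) Under any of the three step-size rules, every inner loop of DC-FW stops within $24LD^2/\epsilon+3$ LMO calls, and its output satisfies the hypothesis of (a).*

*Consequently, DC-FW generates a point with $\operatorname{gap}_{\rm DC}\le\epsilon$ within $\lfloor2\Delta/\epsilon\rfloor$ outer iterations. Each uses one subgradient of $g$, and together they use at most $48LD^2\Delta/\epsilon^2+6\Delta/\epsilon$ LMO calls.*

For the adaptive rules, a direct count can replace the induction behind part (b).

**Proposition 2.** *Under either adaptive rule, the total number of updates in the entire run of DC-FW is at most*
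$$
\Delta\cdot\max\{8LD^2/\epsilon^2,\ 4/\epsilon\}.
$$

Each inner loop makes one more LMO call than it makes updates. Thus, for $\epsilon\le2LD^2$, the adaptive rules need at most $8LD^2\Delta/\epsilon^2+2\Delta/\epsilon$ calls to reach $\operatorname{gap}_{\rm DC}\le\epsilon$. The leading term equals the product $(2\Delta/\epsilon)(4LD^2/\epsilon)$ in the count of Maskan et al.

### Improvements for Strongly Convex Sets

**Definition 2.** The set $\mathcal D$ is *$\alpha$-strongly convex* if, whenever $x,y\in\mathcal D$ and $\eta\in[0,1]$, every point within distance $\frac\alpha2\eta(1-\eta)\|x-y\|^2$ of $x+\eta(y-x)$ belongs to $\mathcal D$.

**Theorem 3.** *Suppose that $f$ is $\mu$-strongly convex and $\mathcal D$ is $\alpha$-strongly convex, with $\mu,\alpha>0$. Put*
$$
M:=\sqrt L\,D+\frac{3L}{\alpha\sqrt\mu}.
$$
*Under either adaptive rule, every inner loop stops within $2+23M/\sqrt\epsilon$ LMO calls. Hence DC-FW reaches $\operatorname{gap}_{\rm DC}\le\epsilon$ within $\mathcal O(1/\epsilon)$ outer iterations and $\mathcal O(1/\epsilon^{3/2})$ LMO calls.*

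The original result also requires an adaptive rule, through the theorem of Garber and Hazan on which it rests.

**Remark 4** (Comparison with earlier proofs). The table lists what a complete proof needs on each route.

| Step | From earlier work | Here |
|---|---|---|
| Outer loop | Telescoping sum | The same sum |
| Inner loop | Function-value rate, then a sum over a final block of iterations | One induction, or a direct count for adaptive rules |
| Strongly convex inner loop | Separate large-error and small-error phases, a function-value rate, then a sum over a final block | One telescoping sum |

**Remark 5** (Constants). The per-loop constant in Theorem 1(b) is not sharp. For open-loop steps, the longer argument of Freund and Grigas (2016) gives about $9LD^2/\epsilon$.

In a special case, Maskan et al. (Theorem 9) state a per-loop bound of $4LD^2/\epsilon$. Their argument shows that the function-value error has reached $\epsilon/2$ by that time, and we recover this fact at the end of Appendix A.1. Neither their argument nor ours establishes the per-loop constant $4$ for the stopping test. Their Theorem 2 and Corollaries 4 and 6 do not involve this constant in their statements.

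## 4 Special Cases for Smooth Optimization

The complexity orders for the decompositions studied by Maskan et al. follow by substitution. In this section and the next, the norm is Euclidean. Let $\phi$ be $L$-smooth.

**Conditional gradient sliding.** Take $f=\frac L2\|\cdot\|^2$ and $g=f-\phi$. Then $\nabla\phi$ is needed only to form $u_t$. Theorem 1 gives $\mathcal O(1/\epsilon)$ gradients of $\phi$ and $\mathcal O(1/\epsilon^2)$ LMO calls. On a strongly convex set with an adaptive rule, Theorem 3 applies with $\mu=L$ and gives $\mathcal O(1/\epsilon^{3/2})$ calls.

**Proximal point Frank-Wolfe.** Take $g=\frac L2\|\cdot\|^2$ and $f=\phi+g$, which is convex and $2L$-smooth. Theorem 1 gives $\mathcal O(1/\epsilon)$ outer iterations, with $\mathcal O(1/\epsilon^2)$ gradients and LMO calls.

## 5 Special Cases for Nonsmooth Optimization

If $\frac\omega2\|\cdot\|^2-\phi$ is convex and has subgradients on $\mathcal D$, take it as $g$ and let $f=\frac\omega2\|\cdot\|^2$.

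If $\phi=p-q$, where $p$ is $\omega$-smooth and $q$ is convex with subgradients on $\mathcal D$, one may instead take $f=p+\frac\omega2\|\cdot\|^2$ and $g=q+\frac\omega2\|\cdot\|^2$.

Theorem 1 applies with $L=\omega$ and $L=2\omega$, respectively. Both choices need $\mathcal O(1/\epsilon)$ subgradients and $\mathcal O(1/\epsilon^2)$ LMO calls. The second also uses one gradient of $p$ per call.

## 6 Conclusions

While an inner loop of DC-FW continues, its FW gap dominates both the function-value error and the tolerance. The standard analysis uses these two facts one after the other. Using them together bounds the stopping time directly, and the guarantees of Maskan et al. then follow from convexity and the descent inequality.

## A Proofs and Technical Details

### A.1 Proof of Theorem 1

**(a)** Choose $u=u_\tau$ in Definition 1, and then use the hypothesis and (2):
$$
\operatorname{gap}_{\rm DC}(x_\tau)\ \le\ \phi(x_\tau)-\min_{\mathcal D}\hat\phi_\tau\ \le\ \phi(x_\tau)-\phi(x_{\tau+1})+\frac\epsilon2 .
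$$
Averaging over $\tau=0,\dots,t$ gives (3).

**(b)** Fix $t$ and omit it from the notation. Let $z$ minimize $\hat\phi$ on $\mathcal D$, and put
$$
h_k:=\hat\phi(X_k)-\hat\phi(z),\qquad d_k:=S_k-X_k .
$$
By convexity and the choice of $S_k$,
$$
0\le h_k\le\langle\nabla\hat\phi(X_k),X_k-z\rangle\le G_k. \tag{4}
$$
So a point that passes the stopping test satisfies the hypothesis of (a).

If update $k$ is made, smoothness gives
$$
h_{k+1}\le h_k-\eta G_k+\frac L2\eta^2\|d_k\|^2 \tag{5}
$$
with $\eta=2/(k+1)$ under the open-loop rule. Under the adaptive rules, (5) holds for every $\eta\in[0,1]$. Indeed, the Demyanov-Rubinov step minimizes its right-hand side, and line-search does at least as well. For all three rules, taking $k=1$ and $\eta=1$ and using (4) yields
$$
h_2\le LD^2/2. \tag{6}
$$

Now shift the error. Put $w_k:=h_k+\epsilon/4$ and $A:=6LD^2+\epsilon$. We claim that
$$
w_k\le\frac{A}{k+1}\qquad\text{for every index }k\ge2\text{ that the loop reaches.} \tag{7}
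$$
The case $k=2$ follows from (6). Suppose that (7) holds at $k$ and that update $k$ is made. Then $G_k>\epsilon/2$ and $G_k\ge h_k$, so $G_k\ge\frac23w_k$. Apply (5) with $\eta=2/(k+1)$, and use $2LD^2\le A/3$:
$$
w_{k+1}\le\Big(1-\frac{4}{3(k+1)}\Big)w_k+\frac{A}{3(k+1)^2}
\le\frac{Ak}{(k+1)^2}\le\frac{A}{k+2}.
$$
This proves (7). Since $w_k\ge\epsilon/4$, every index reached satisfies
$$
k\le4A/\epsilon-1=24LD^2/\epsilon+3 .
$$

Finally, the right-hand side of (3) is at most $\epsilon$ for $t=\lfloor2\Delta/\epsilon\rfloor$. Generating $x_1,\dots,x_t$ takes $t$ inner loops, which gives the stated totals. ∎

For the fact mentioned in Remark 5, omit the shift. Then (4) and (5) give
$$
h_{k+1}\le\frac{k-1}{k+1}h_k+\frac{2LD^2}{(k+1)^2}.
$$
Starting from (6), the same induction yields the classical bound $h_k\le2LD^2/(k+1)$ for $k\ge2$.

### A.2 Proof of Proposition 2

Follow the value $\hat\phi_t(X_{t,k})$ through the whole run. By (2), it starts at $\phi(x_0)$ and never falls below $\phi(x_\star)$. It does not increase when the surrogate changes, because
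$$
\hat\phi_{t+1}(x_{t+1})=\phi(x_{t+1})\le\hat\phi_t(x_{t+1}).
$$
Take $\eta=\min\{1,\epsilon/(2LD^2)\}$ in (5). Every update has $G_k>\epsilon/2$, so it lowers the value by at least $\eta\epsilon/2-\eta\epsilon/4=\eta\epsilon/4$. There are therefore at most $4\Delta/(\eta\epsilon)$ updates. ∎

### A.3 Proof of Theorem 3

Keep the notation of A.1, and suppose that update $k\ge2$ is made. By (5) with small $\eta>0$, every update strictly decreases the error. Together with (6), this gives $0<h_k\le M^2$.

Let $r$ be the dual norm of $\nabla\hat\phi(X_k)$. Strong convexity of $\hat\phi$ gives
$$
h_k\le r\|X_k-z\|-\frac\mu2\|X_k-z\|^2\le\frac{r^2}{2\mu}.
$$
The ball of radius $\alpha\|d_k\|^2/8$ about $(X_k+S_k)/2$ lies in $\mathcal D$. The function $x\mapsto\langle\nabla\hat\phi(X_k),x-S_k\rangle$ is nonnegative on $\mathcal D$, and its minimum over this ball is $G_k/2-\alpha r\|d_k\|^2/8$. Hence $r\|d_k\|^2\le4G_k/\alpha$. Combining the two estimates,
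$$
L\|d_k\|^2\sqrt{h_k}\le\frac{4L}{\alpha\sqrt{2\mu}}\,G_k\le MG_k .
$$
Thus (5) with $\eta=\sqrt{h_k}/M\le1$ gives $h_k-h_{k+1}\ge G_k\sqrt{h_k}/(2M)$. Dividing by $\sqrt{h_k}+\sqrt{h_{k+1}}\le2\sqrt{h_k}$, we obtain
$$
\sqrt{h_k}-\sqrt{h_{k+1}}\ge\frac{G_k}{4M}.
$$

Now shift the square root of the error, and put $v_k:=\sqrt{h_k}+\sqrt{\epsilon/2}$. Since $G_k\ge\max\{h_k,\epsilon/2\}$, we have $v_{k+1}\le v_k\le2\sqrt{G_k}$. Therefore
$$
\frac1{v_{k+1}}-\frac1{v_k}=\frac{v_k-v_{k+1}}{v_kv_{k+1}}\ge\frac{G_k/(4M)}{4G_k}=\frac1{16M}.
$$
If the loop reaches index $K\ge2$, summing over $k=2,\dots,K-1$ gives
$$
\frac{K-2}{16M}\le\frac1{v_K}\le\sqrt{\frac2\epsilon}.
$$
As $16\sqrt2<23$, we get $K\le2+23M/\sqrt\epsilon$. Multiplying by the $\lfloor2\Delta/\epsilon\rfloor$ outer iterations of Theorem 1 completes the proof. ∎
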